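\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}

\DeclareMathOperator{\vcdim}{VC-dim}
\DeclareMathOperator{\sig}{sig}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bl}{{\boldsymbol{\lambda}}}
\newcommand{\bs}{{\boldsymbol{\sigma}}}
\newcommand{\bmu}{{\boldsymbol{\mu}}}
\newcommand{\bd}{{\boldsymbol{\delta}}}
\newcommand{\wlone}{$1$\textrm{-}\textsf{WL}}

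\title{A trichotomy for the VC dimension of single-parameter GNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph Neural Networks (GNNs) of width one can match the Weisfeiler--Leman test with any analytic non-polynomial activation function. Dani\"els and Geerts showed that a GNN of width one, with one layer and a single parameter, has infinite Vapnik--Chervonenkis (VC) dimension when its activation function is the sine. We determine how far this result extends to analytic activation functions that saturate with a power or exponential tail, such as rational functions and sums of sigmoids. On graphs of order at most $n$, the VC dimension of the same GNN is either bounded, or $(1+o(1))\log_2\log n$, or $\Theta(\log n)$, and all three cases occur. It is unbounded exactly when the activation function leaves the interval between its values at $0$ and $\infty$. It is logarithmic exactly when the Mellin transform of the derivative has a real zero. For power tails with positive limits, the first criterion holds at every depth.
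\end{abstract}

\section{Introduction}
Graph Neural Networks (GNNs) are the standard model for learning on graphs. They apply the same small network at every vertex, so that one set of parameters serves inputs of all sizes. Counting parameters therefore says little about what a GNN can express or how well it generalizes.

The ability of GNNs to distinguish graphs is that of the Weisfeiler--Leman (\wlone) test \citep{morris19,xu19}. Very small GNNs reach this limit: \citet{amir} and \citet{bravo} proved that width one suffices for \emph{every} analytic non-polynomial activation function. The experiments of \citet{bravo} use a GNN in which all weights equal one number $\gamma\in(0,1)$.

Generalization is classically measured by the Vapnik--Chervonenkis (VC) dimension. For a fixed architecture on graphs of order at most $n$, it is $\Oc(\log n)$ for piecewise polynomial activation functions, and this is attained \citep{morris23}. For Pfaffian activation functions such as the sigmoid, \citet{scarselli} and \citet{dinverno} give the bound $\Oc(n^2)$. The rate $\Theta(\log n)$ also appears when one hyperparameter of a label propagation algorithm is tuned \citep{balcan,du}.

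\citet{dg} asked whether the single-parameter GNN generalizes better than larger GNNs. They showed that its VC dimension is infinite already at depth one, by using the sine function to read off the digits of $\gamma$. The expressivity results hold for all analytic non-polynomial functions, whereas this lower bound uses periodicity. We ask what happens when the activation function converges at infinity. Then each vertex can cross a threshold only boundedly often as $\gamma$ varies, and the readout adds up the vertices with positive coefficients, so it is unclear whether any oscillation can be built up.

\smallskip
\noindent
We obtain the following results.
\begin{itemize}
\item At depth one, we determine the growth of the VC dimension for every analytic activation function with a power or exponential tail. There are exactly three rates, $1$, $\log\log n$ and $\log n$, with an explicit criterion for each. The same $\Theta(\log n)$ bounds hold for the negative branches of SiLU and GELU. We know of no earlier GNN architecture with rate $\log\log n$.
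\item For power tails with positive limits, we show that depth does not affect whether the VC dimension is finite. This gives non-monotone activation functions to which the result of \citet{dg} cannot be extended at any depth.
\end{itemize}

\section{Preliminaries}
We write $[n]\coloneqq\{1,\dots,n\}$, use bold letters for vectors, and let $\Delta(x,r)$ be the open complex disc with center $x$ and radius $r$. The letters $c,C$ denote positive constants that may change from line to line. These, and all implied constants, depend only on the activation function and the depth.

\subsection{Graphs and graph neural networks}
Let $\Gc$ be the class of non-empty finite simple graphs, and $\Gc_n$ the class of those of order at most $n$. No vertex labels are needed. The closed neighborhood of a vertex $v$ is $N[v]$, and $k_v\coloneqq|N[v]|$ is its degree plus one.

For an activation function $a:\Rb\to\Rb$ and a depth $L\geq1$, the class $\Fc_{a,L}$ consists of the GNNs
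$$
h_v^{(0)}=1,\qquad h_v^{(t)}=a\Bigl(\gamma\sum_{u\in N[v]}h_u^{(t-1)}\Bigr),\qquad \xi_\gamma(G)=\sum_{v\in V(G)}h_v^{(L)},
$$
with $\gamma\in(0,1)$. At depth one, $\xi_\gamma(G)=\sum_v a(k_v\gamma)$.

\subsection{Saturating activation functions}
Let $a:\Rb\to\Rb$ be analytic and non-constant, and put $B(x)\coloneqq xa'(x)$. We call $a$ \emph{saturating} if it has one of the following tails.
\begin{itemize}
\item A \emph{power tail}: $a(x)=\tilde a(1/x)$ for all large $x$, where $\tilde a$ is holomorphic at $0$.
\item An \emph{exponential tail}: for large $|z|$, the function $a$ extends holomorphically to a sector around the positive real axis, where $B(z)=(c_\infty+o(1))z^\beta e^{-\nu z^\alpha}$ uniformly as $|z|\to\infty$. Here $c_\infty\neq0$, $\beta\in\Rb$ and $\alpha,\nu>0$.
\end{itemize}
Bounded rational functions and $\arctan$ have power tails. The sigmoid $\sig$, the error function and all non-constant finite sums $\sum_j w_j\tanh(u_jx+b_j)$ have exponential tails.

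A saturating function has a finite limit $a(\infty)$, so it is not a polynomial. Let $p\geq1$ be the order of vanishing of $a-a(0)$ at $0$. For a power tail, let $q\geq 1$ be that of $\tilde a-\tilde a(0)$, and for an exponential tail let $q\coloneqq\infty$. By the definition and compactness, there is a $\rho\in(0,\frac12)$ such that $a$ is holomorphic and bounded on
$$
\Omega\coloneqq\bigcup_{x\geq0}\Delta\bigl(x,\rho(1+x)\bigr)\supseteq\{z\neq0:|\arg z|<\rho\},
$$
and such that for every finite $\bar q\in[0,q]$,
\begin{equation}\label{eq:B}
|B(z)|\leq C_{\bar q}\min\bigl(|z|^p,|z|^{-\bar q}\bigr)\qquad(z\in\Omega).
\end{equation}
We also fix $X>1$ such that $B$ has no zero in $(0,1/X]\cup[X,\infty)$. Then $|B(x)|\asymp x^p$ on $(0,1/X]$, and for a power tail $|B(x)|\asymp x^{-q}$ on $[X,\infty)$.

We say that $a$ \emph{overshoots} if, for some $x>0$, the value $a(x)$ lies outside the closed interval with endpoints $a(0)$ and $a(\infty)$. A \emph{Mellin zero} of $a$ is a zero of
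$$
M(s)\coloneqq\int_0^\infty x^sa'(x)\,dx,\qquad s\in(-p,q).
$$
A function with a Mellin zero overshoots. Indeed, otherwise we may assume after an affine change that $0=a(0)\leq a\leq a(\infty)=1$ on $[0,\infty)$. Then $M(0)=1$, and integration by parts gives $M(s)=s\int_0^\infty x^{s-1}(1-a)\,dx>0$ for $s>0$ and $M(s)=-s\int_0^\infty x^{s-1}a\,dx>0$ for $s<0$.

\subsection{VC dimension}
Graphs $G_1,\dots,G_b$ are \emph{shattered} if there is a threshold $\tau$ such that, for every $\bx\in\{0,1\}^b$, some $\gamma$ satisfies $\xi_\gamma(G_j)\geq\tau\iff x_j=1$ for all $j$. The threshold is chosen once, together with the graphs. We write $\vcdim_\Xc(\Fc_{a,L})$ for the supremum of the sizes of shattered subsets of $\Xc$. The following two facts are standard, see \citet{balcan} and \citet{assouad} respectively.

\begin{lemma}\label{lem:count}
Let $a$ be continuous and $\Xc\subseteq\Gc$.
\begin{enumerate}
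\item[(a)] If for each $G\in\Xc$ the function $\gamma\mapsto\xi_\gamma(G)$ takes every value at most $Z$ times on $(0,1)$, then the size $b$ of a shattered set satisfies $2^b\leq2bZ+1$. In particular, $b\leq(1+o(1))\log_2Z$ as $Z\to\infty$.
\item[(b)] Suppose there are $\gamma_1,\dots,\gamma_m\in(0,1)$, a real $\tau$, and for each $\bs\in\{\pm1\}^m$ a graph $G_\bs\in\Xc$ with $\sigma_i(\xi_{\gamma_i}(G_\bs)-\tau)>0$ for all $i$. Then $\vcdim_\Xc(\Fc_{a,L})\geq\lfloor\log_2m\rfloor$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) At most $bZ$ parameters put one of the $b$ graphs on the threshold. All labels are constant on each of the at most $bZ+1$ remaining intervals.
(b) Let $b=\lfloor\log_2m\rfloor$ and index $2^b$ of the parameters by $\bx\in\{0,1\}^b$. Take as $G_j$ a graph whose sign at $\gamma_\bx$ is $2x_j-1$.
\end{proof}

Whenever we use (b), all graphs $G_\bs$ have the same order. At depth one we may therefore add a constant to $a$, or multiply $a$ by a non-zero constant, in both upper and lower bounds.

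\section{Statement of previous and new results}
We first recall the result that we start from. Its proof shatters $b$ graphs of order $4^{b+1}+2$, which gives the following rate.

\begin{theorem}\citep{dg}\label{th:dg}
For $a(x)=\sin(\frac\pi2x)$, it holds that $\vcdim_{\Gc_n}(\Fc_{a,1})\geq\frac12\log_2n-\Oc(1)$. In particular, $\vcdim_{\Gc}(\Fc_{a,1})=\infty$.
\end{theorem}

Our main result identifies the saturating functions for which the VC dimension remains infinite, and those for which the rate remains logarithmic.

\begin{theorem}\label{th:main}
Let $a$ be saturating. Then exactly one of the following holds.
\begin{enumerate}
\item The function $a$ does not overshoot, and $\vcdim_{\Gc}(\Fc_{a,1})<\infty$.
\item The function $a$ overshoots and has no Mellin zero, and $\vcdim_{\Gc_n}(\Fc_{a,1})=(1+o(1))\log_2\log n$.
\item The function $a$ has a Mellin zero, and $\vcdim_{\Gc_n}(\Fc_{a,1})=\Theta(\log n)$.
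\end{enumerate}
\end{theorem}

The upper bounds hold for all graphs of maximum degree less than $n$, even if each graph has its own threshold. The lower bounds use graphs of equal order. The theorem thus also holds for mean readout.

All three cases occur in one family of rational functions. Let
$$
\phi(x)=\frac{x^2}{1+x^2},\qquad a_w(x)=\phi(x/2)-w\,\phi(x)+\phi(2x).
$$
Then $a_w=(r-w)\phi$, where $r(x)=2-\frac3{4+x^2}+\frac3{1+4x^2}$ maps $(0,\infty)$ onto $[\frac95,\frac{17}4)$, with its minimum at $x^2=\frac72$. Since $a_w(0)=0$ and $a_w(\infty)-a_w(x)=a_w(1/x)$, the function overshoots exactly when $r-w$ changes sign. In that case $p=q=2$, and $M(s)$ is a positive multiple of $2^s+2^{-s}-w$. Hence
$$
\vcdim_{\Gc_n}(\Fc_{a_w,1})=\begin{cases}
\Oc(1)&\text{if }w\leq\frac95\text{ or }w\geq\frac{17}4;\\
(1+o(1))\log_2\log n&\text{if }\frac95<w<2;\text{ and}\\
\Theta(\log n)&\text{if }2\leq w<\frac{17}4.
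\end{cases}
$$

Our second result concerns deeper GNNs.

\begin{theorem}\label{th:depth}
Let $a$ be saturating with a power tail, $a(0)>0$ and $a(\infty)>0$. For every $L\geq1$, it holds that $\vcdim_\Gc(\Fc_{a,L})=\infty$ if and only if $a$ overshoots.
\end{theorem}

For the usual activation functions, the answer depends on the sign of the parameter.

\begin{corollary}\label{cor:standard}
For the sigmoid, SiLU and GELU, it holds that $\vcdim_\Gc(\Fc_{a,L})\leq1$ for all $L$. If $\gamma$ ranges over $(-1,0)$ instead, then the VC dimension on $\Gc_n$ is $\Theta(\log n)$ for SiLU and GELU at depth one, and at least $c\log n$ for the sigmoid at depth two and large $n$.
\end{corollary}

\section{Activation functions without a Mellin zero}\label{sec:nozero}
Throughout this section, $a$ is saturating and has no Mellin zero. After a change of sign, $M>0$ on $(-p,q)$. We show that no graph can make the output oscillate more than a bounded number of times between $\gamma$ and $2\gamma$.

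The first lemma is a variant of known results on making a function positive by convolution, see \citet{diamond} and \citet{katkova}. We prove the version that we need.

\begin{lemma}\label{lem:kernel}
The function $B$ is positive on $(0,1/X]\cup[X,\infty)$. Moreover, there are $T\geq2$ and a bounded $\kappa\geq0$ such that $\int_1^TB(k\gamma)\kappa(\gamma)\,d\gamma>0$ for all real $k>0$.
\end{lemma}
\begin{proof}
Let $Y_0=\log X$ and write $M(s)=\int_\Rb B(e^y)e^{sy}\,dy$. The part $y\leq-Y_0$ dominates this integral as $s\downarrow-p$, and the part $y\geq Y_0$ dominates as $s\uparrow q$. Since $B$ has constant sign on each part, the first claim follows.

Put $J_{s,\eta}(y)=B(e^y)e^{sy-\eta y^2/2}$. Choose $s_1>0$ so large that, for all $s\geq s_1$ and $\eta\in[0,1]$,
$$
\int_{Y_0}^{Y_0+1}J_{s,\eta}>\int_{-Y_0}^{Y_0}|J_{s,\eta}|,
$$
and so that the mirrored inequality holds for $s\leq-s_1$. For each real $s$, the integral $\int_{-Y}^YJ_{s,0}$ increases with $Y\geq Y_0$, either to $M(s)>0$ or to $+\infty$. By compactness, one $Y\geq Y_0+1$ makes it positive for all $|s|\leq s_1$. We fix $\eta\in(0,1]$ so small that also $\int_{-Y}^YJ_{s,\eta}>0$ for all $|s|\leq s_1$.

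Let $R=s_1/\eta+Y$. For $x\in\Rb$ and $s=\eta x$,
$$
\int_{x-R}^{x+R}B(e^y)e^{-\eta(y-x)^2/2}\,dy=e^{-\eta x^2/2}\int_{x-R}^{x+R}J_{s,\eta}.
$$
If $|s|\leq s_1$, the range of integration contains $[-Y,Y]$. If $s>s_1$, it either contains $[Y_0,Y_0+1]$ or lies to the right of $Y_0$. The case $s<-s_1$ is symmetric. So the integral is always positive. Substituting $x=\log k+R$ and $y=\log(k\gamma)$ gives the lemma with $T=e^{2R}$.
\end{proof}

\begin{lemma}\label{lem:local}
There is a constant $Z$ such that every non-empty finite sum $F(\gamma)=\sum_k\mu_kB(k\gamma)$, with real $k>0$ and $\mu_k>0$, has at most $Z$ zeros in each interval $[\gamma,2\gamma]$ with $\gamma>0$.
\end{lemma}
\begin{proof}
The proof uses only Lemma~\ref{lem:kernel}, the bound \eqref{eq:B} in a sector, and the asymptotics of $B$ at $0$ and $\infty$. For an exponential tail these persist, with a new real $p>0$ and new constants, when we replace $B(z)$ by $B((z/\nu)^{1/\alpha})$ and $\gamma$ by $\gamma^\alpha$. In that case we may thus assume $\alpha=\nu=1$.

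Suppose that for every $N$ some $F$ has $2N$ zeros in such an interval. After rescaling all $k$, it has $N$ zeros in $[\frac12,1]$ and $N$ zeros in $[1,2]$. Let $I=[1/X,2X]$. The terms with $k\notin I$ are positive on $[\frac12,1]$, so some $k$ lies in $I$, and we normalize $\sum_{k\in I}\mu_k=1$. By Lemma~\ref{lem:kernel} and the compactness of $I$, we have $\int_1^TF\kappa\geq c$, and so
\begin{equation}\label{eq:nonzero}
\max_{[1,T]}|F|\geq c.
\end{equation}
Evaluating $F$ at a zero $\gamma_0\in[\frac12,1]$ gives
\begin{equation}\label{eq:mass}
\sum_{k\notin I}\mu_kB(k\gamma_0)\leq C,
\end{equation}
where all terms are positive. We claim that, with $C$ independent of $N$ and $j$,
\begin{equation}\label{eq:der}
|F^{(j)}|\leq j!\,C^{j+1}\quad\text{on }[1,T]\text{ for }0\leq j<N.
\end{equation}

Let $w(k)=\min(k^p,k^{-q})$ for a power tail, and $w(k)=\min(k^p,1)$ for an exponential tail. By \eqref{eq:B} and Cauchy's estimate, $|\partial_\gamma^jB(k\gamma)|\leq j!\,C^{j+1}w(k)$ on $[\frac12,T]$. For a power tail, \eqref{eq:mass} gives $\sum_k\mu_kw(k)\leq C$, and \eqref{eq:der} follows.

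For an exponential tail, write $B(z)=e^{-z}g(z)$. There is a $\delta>0$ such that $|g|\leq2g(x)$ on $\Delta(x,\delta x)$ for all large $x$. By the Leibniz rule and Cauchy's estimate, there is a constant $C_1$ such that
$$
\Bigl|\frac{(-1)^jB^{(j)}(x)}{B(x)}-1\Bigr|\leq\sum_{l=1}^j\binom jl\frac{2\,l!}{(\delta x)^l}\leq2\sum_{l\geq1}\Bigl(\frac j{\delta x}\Bigr)^l\leq\frac12\qquad\text{for }x\geq C_1(j+1).
$$
Fix $j<N$ and split $F=F_1+F_2$, where $F_1$ collects the terms with $k\leq2C_1(j+2)$. For such $k\notin I$ we have $B(k\gamma_0)\geq C^{-j-1}w(k)$. Thus \eqref{eq:mass} gives $|F_1^{(j)}|\leq j!\,C^{j+1}$ on $[\frac12,T]$. By the last display, applied to $j$ and $j+1$, the function $(-1)^jF_2^{(j)}$ is non-negative and non-increasing on $[\frac12,\infty)$. By Rolle's theorem, $F^{(j)}$ has a zero in $[\frac12,1]$, and there $|F_2^{(j)}|=|F_1^{(j)}|$. The same bound therefore holds for $F_2^{(j)}$ on $[1,T]$, which proves \eqref{eq:der}.

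Now let $N\to\infty$. By the Arzel\`a--Ascoli theorem, a subsequence converges on $[1,T]$ with all derivatives. The limit satisfies \eqref{eq:der} for every $j$, so it is analytic. For fixed $j$ and large $N$, the function $F$ has $j+1$ zeros in a subinterval of $[1,2]$ of length $\Oc(j/N)$. Hence the compact set on which the limit and its first $j$ derivatives vanish is non-empty. These sets are nested, so the limit has a zero of infinite order and vanishes identically. This contradicts \eqref{eq:nonzero}.
\end{proof}

Without overshooting, the crossings of a threshold also cannot be far apart.

\begin{lemma}\label{lem:four}
If $a$ does not overshoot, there is a $K>1$ such that $a(x_3)+a(x_4)-a(x_1)-a(x_2)$ is non-zero and has the sign of $a(\infty)-a(0)$ whenever $x_1>0$ and $x_{i+1}\geq Kx_i$ for $i\in[3]$.
\end{lemma}
\begin{proof}
Assume $0=a(0)\leq a\leq a(\infty)=1$. Enlarge $X$ so that $a\leq\frac14$ on $(0,1/X]$ and $a\geq\frac34$ on $[X,\infty)$. On the first interval $a(x)\asymp x^p$. On the second, $1-a(x)$ is comparable to $x^{-q}$ or to $x^{\beta-\alpha}e^{-\nu x^\alpha}$. We can therefore choose $K>X^2$ such that $a(x')>2a(x)$ for $0<Kx\leq x'\leq1/X$, and $1-a(x)>2(1-a(x'))$ for $X\leq x\leq x'/K$.

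This settles the cases $x_3\leq1/X$ and $x_2\geq X$. In the remaining case, $x_1<1/X$ and $x_4>X$, so $a(x_4)-a(x_1)\geq\frac12$. Moreover, $x_2\leq1/X$ or $x_3\geq X$, so $a(x_3)-a(x_2)\geq-\frac14$.
\end{proof}

\begin{proposition}\label{prop:upper12}
The upper bounds in cases 1 and 2 of Theorem~\ref{th:main} hold.
\end{proposition}
\begin{proof}
Let $f(\gamma)=\sum_va(k_v\gamma)$ with all $k_v\leq n$. Lemma~\ref{lem:local} applies to $\gamma f'(\gamma)=\sum_vB(k_v\gamma)$, which has no zero in $(0,1/(nX)]$. By Rolle's theorem, $f$ takes each value $\Oc(\log n)$ times on $(0,1)$.

If $a$ does not overshoot, we sum Lemma~\ref{lem:four} over the vertices. This shows that no level set of $f$ contains four points with consecutive ratios at least $K$. Each level set is thus covered by three intervals of the form $[\gamma,K^2\gamma]$, and has $\Oc(1)$ points by Lemma~\ref{lem:local}. Both bounds now follow from Lemma~\ref{lem:count}(a).
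\end{proof}

For the matching lower bound, we repeat the overshoot at many different scales.

\begin{proposition}\label{prop:lower2}
In case 2 of Theorem~\ref{th:main}, $\vcdim_{\Gc_n}(\Fc_{a,1})\geq\log_2\log n-\Oc(1)$.
\end{proposition}
\begin{proof}
We have $a(\infty)-a(0)=M(0)\neq0$. After an affine change, $\{a(0),a(\infty)\}=\{-1,0\}$ and $a(x_0)=\delta>0$ for some $x_0>0$. Fix an integer $W\geq\max(2,5/\delta)$ and then a large integer $K$. Put $\bar K=K$ if $a(\infty)=0$, and $\bar K=1/K$ otherwise. The numbers $u_j=a(x_0\bar K^j)$ satisfy
$$
-2\leq u_j\leq-\tfrac12\quad(j<0),\qquad u_0=\delta,\qquad|u_j|\leq CK^{-j}\quad(j>0),
$$
with $C$ independent of $K$.

For $0\leq j\leq2m$, let $k_j=K^E\bar K^j$, where the integer $E=2m+\Oc(1)$ is such that all $k_j$ are integers larger than $x_0$. Put $Q=\max_jk_j$, and $\gamma_i=x_0/k_{2i-1}$ for $i\in[m]$. Given $\bs\in\{\pm1\}^m$, define
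$$
\mu_{2i-2}=W^{2i-2},\qquad\mu_{2i-1}=\frac{1+\sigma_i}2W^{2i-1}\quad(i\in[m]),\qquad\mu_{2m}=W^{2m}-\sum_{j<2m}\mu_j.
$$
Let $G_\bs$ be a disjoint union of cliques in which $Q\mu_j$ vertices lie in cliques of order $k_j$. Its order is $QW^{2m}=2^{\Oc(m)}$.

With $l=2i-1$, we have $\xi_{\gamma_i}(G_\bs)/Q=\sum_j\mu_ju_{j-l}$. The terms with $j<l$ add up to a number between $-4W^{l-1}$ and $-\frac12W^{l-1}$. Those with $j>l$ contribute at most $CW^l\sum_{r\geq1}(W/K)^r\leq\frac14W^{l-1}$ in absolute value, since $K$ is large. The term $j=l$ is at least $5W^{l-1}$ if $\sigma_i=1$, and zero otherwise. The sum therefore has sign $\sigma_i$, and Lemma~\ref{lem:count}(b) applies with $m=\Theta(\log n)$.
\end{proof}

\section{Activation functions with a Mellin zero}\label{sec:zero}
We begin with the upper bound, which holds for all saturating functions.

\begin{proposition}\label{prop:upper3}
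If $a$ is saturating, then $\vcdim_{\Gc_n}(\Fc_{a,1})=\Oc(\log n)$.
\end{proposition}
\begin{proof}
Let all $k_v\leq n$. The function $F(z)=|V(G)|^{-1}\sum_vB(k_vz)$ is bounded by $C$ on the sector $|\arg z|<\rho$. With $\gamma_0=1/(nX)$, it has no zero in $(0,\gamma_0]$ and satisfies $|F(\gamma_0)|\geq cn^{-p}$. Let $\gamma_1,\dots,\gamma_Z$ be its zeros in $(\gamma_0,1)$. The map $z\mapsto z^{\pi/(2\rho)}$ sends the sector to the right half-plane, and we denote the image of $\gamma_i$ by $\zeta_i$. Dividing by Blaschke factors and using the maximum principle, we get
$$
cn^{-p}\leq C\prod_{i=1}^Z\frac{\zeta_i-\zeta_0}{\zeta_i+\zeta_0}\leq C(1-\zeta_0)^Z.
$$
Hence $Z=\Oc(\zeta_0^{-1}\log n)=n^{\Oc(1)}$. We conclude by Rolle's theorem and Lemma~\ref{lem:count}(a).
\end{proof}

The lower bound takes three steps. We use the Mellin zero to find positive \emph{real} vertex multiplicities for which the output is the same at $m$ parameter values. We perturb them to obtain any sign pattern, with an exponentially small margin. Finally, we replace them by integers of polynomial size without losing that margin.

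Let $M(s_0)=0$ and assume $a(\infty)=0$. Fix a finite $\bar q\leq q$ with $\bar q\geq1$ and $\bar q>s_0$. From now on $m$ is sufficiently large. For $\bl\in\Rb^m$, put
$$
\theta_i=e^{-i/m}\quad(i\in[m]),\qquad\psi_\bl(x)=\sum_{i=1}^m\lambda_ia(\theta_ix),\qquad S_\bl=\max_{x\geq0}|\psi_\bl(x)|.
$$
We drop the index $\bl$ when it is clear. Since $\theta_i\Omega\subseteq\Omega$, the function $\psi$ is holomorphic and bounded by $C\|\bl\|_1$ on $\Omega$.

\begin{lemma}\label{lem:markov}
There is an integer $P$ with $m\leq P\leq m^{\Oc(1)}$ such that for all $\bl\in\Rb^m$ and $x>0$,
$$
\|\bl\|_1\leq e^{m^2}S,\qquad|\psi'(x)|\leq PS,\qquad|\psi(x)-\psi(0)|\leq PSx^p,\qquad|\psi(x)|\leq PSx^{-\bar q}.
$$
\end{lemma}
\begin{proof}
On the line $\operatorname{Re}s=\frac12$, the integral $\hat a(s)=\int_0^\infty a(x)x^{s-1}dx$ is the Fourier transform of the non-zero integrable function $a(e^y)e^{y/2}$. So $|\hat a|\geq c$ on a fixed segment of this line. The corresponding transform of $\psi$ is $\hat\psi(s)=\hat a(s)Q(e^{s/m})$, where $Q(\zeta)=\sum_i\lambda_i\zeta^i$.

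Take $m$ equally spaced points $s_1,\dots,s_m$ on the segment. The numbers $e^{s_l/m}$ have modulus in $[1,2]$ and pairwise distance at least $c/m^2$. Lagrange interpolation of $Q(\zeta)/\zeta$ gives
$$
\|\bl\|_1\leq(Cm^2)^m\max_l|\hat\psi(s_l)|.
$$
On the other hand, $|\psi(x)|\leq\min(S,C\|\bl\|_1/x)$ implies $|\hat\psi(s_l)|\leq C\sqrt{S\|\bl\|_1}$. Hence $\|\bl\|_1\leq e^{\Oc(m\log m)}S$. This proves the first inequality, and also that $|\psi|\leq e^{m^2}S$ on $\Omega$.

Next, let $g$ be holomorphic on $\Delta(0,r)$ with $|g|\leq e^{m^2}S$, and suppose $|g|\leq S$ on $[0,r)$. In the disc slit along $[0,r)$, the harmonic measure of the circle at $z$ is at most $\frac4\pi\sqrt{|z|/r}$, as one sees by mapping to a half-disc with the square root. The two-constants theorem thus gives $|g|\leq e^2S$ on $\Delta(0,r/m^4)$.

Apply this to $g(z)=\psi(x+z)$ with $r=\rho$. Cauchy's estimate yields the second inequality. Since $\psi-\psi(0)$ vanishes to order at least $p$ at $0$, the Schwarz lemma yields the third for $x<\rho/m^4$. For larger $x$ it follows from $|\psi|\leq S$.

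For a power tail, the same argument applied to $g(z)=\psi(1/z)$ yields the fourth inequality. For an exponential tail, $|\psi(x)|\leq Ce^{m^2}Se^{-cx^\alpha}\leq Sx^{-\bar q}$ when $x\geq m^C$, and for smaller $x$ we use $|\psi|\leq S$.
\end{proof}

Let $N\geq P^8$ be a fixed integer power of $P$, to be chosen in the next lemma. Put $D=N^3$ and $\gamma_i=\theta_i/N$, and let $A$ be the $m\times D$ matrix with entries $A_{ik}=a(k\gamma_i)$. Thus $(A^\top\bl)_k=\psi_\bl(k/N)$. By Lemma~\ref{lem:markov}, $|\psi|$ attains its maximum in $[0,P]$, and
\begin{equation}\label{eq:grid}
\max_{k\in[PN]}|\psi(k/N)|\geq\tfrac34S,\qquad|\psi(k/N)|\leq PS/N\quad\text{for }k\geq N^2.
\end{equation}

\begin{lemma}\label{lem:flat}
If $N$ is a sufficiently large fixed power of $P$, then there are $\by\in[1,\infty)^D$ and $\tau\in\Rb$ with $A\by=\tau\one$ and $\sum_ky_k=N^4+N^3$.
\end{lemma}
\begin{proof}
Let $\sum_i\lambda_i=0$ and $S=1$. Then $\psi(0)=0$, and we claim that
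\begin{equation}\label{eq:orth}
\int_0^\infty\psi(x)x^{s_0-1}\,dx=0.
\end{equation}
If $s_0\neq0$, integration by parts turns the left side into $-s_0^{-1}M(s_0)\sum_i\lambda_i\theta_i^{-s_0}=0$. If $s_0=0$, then $a(0)=a(\infty)=0$. So $\int_0^\infty a(\theta x)\,dx/x$ converges and does not depend on $\theta$, which again gives \eqref{eq:orth}.

By Lemma~\ref{lem:markov}, $|\psi|$ attains its maximum at some $x^*\in[1/P,P]$, and $|\psi|\geq\frac12$ on $[x^*,x^*+1/(2P)]$. So $\int_0^\infty|\psi|x^{s_0-1}dx\geq P^{-C_1}$ for a constant $C_1$. By \eqref{eq:orth}, half of this integral comes from the set where $\psi>0$. The contribution from outside $[1/R,R]$ is at most $CP(R^{-p-s_0}+R^{s_0-\bar q})$, which is below $\frac14P^{-C_1}$ for a suitable $R=P^{C_2}$. Consequently, $\psi(x)\geq P^{-C_3}$ for some $x\leq R$ and a constant $C_3$. Since $|\psi'|\leq P$, we obtain $\max_{k\in[D]}\psi(k/N)\geq1/N$ when $N$ is a large enough power of $P$.

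Let $V=\{A^\top\bl:\sum_i\lambda_i=0\}$. By homogeneity, each $\bv=A^\top\bl\in V$ satisfies
$$
-\sum_kv_k\leq DS_\bl\leq N^4\max_kv_k.
$$
By the Hahn--Banach theorem, there is a $\by'$ with $\langle\by',\bv\rangle=-\sum_kv_k$ on $V$ and $\langle\by',\bv\rangle\leq N^4\max_kv_k$ on $\Rb^D$. Testing on negative unit vectors and on $\pm\one$ gives $\by'\geq0$ and $\sum_ky_k'=N^4$. The vector $\by=\by'+\one$ is orthogonal to $V$, so $A\by$ is a multiple of $\one$.
\end{proof}

Put $\varepsilon=\frac14e^{-m^2}$ and $H=\{\be\in\Rb^D:\sum_ke_k=0\}$.

\begin{lemma}\label{lem:perturb}
For each $\bs\in\{\pm1\}^m$, there is an $\be\in H$ with $\|\be\|_1\leq1$ and $A\be=\varepsilon\bs$.
\end{lemma}
\begin{proof}
By \eqref{eq:grid} and Lemma~\ref{lem:markov}, the support function of the compact convex set $\{A\be:\be\in H,\ \|\be\|_1\leq1\}$ at $\bl$ is
$$
\tfrac12\Bigl(\max_{k\in[D]}\psi(k/N)-\min_{k\in[D]}\psi(k/N)\Bigr)\geq S/4\geq\varepsilon\|\bl\|_1.
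$$
This set therefore contains $[-\varepsilon,\varepsilon]^m$.
\end{proof}

Rounding each multiplicity separately would require scaling by about $1/\varepsilon$, and would give only a doubly logarithmic bound. We instead round in a lattice, using the following consequence of the transference theorem of \citet{banaszczyk}. \emph{Let $\Lambda$ be a lattice of full rank in a Euclidean space of dimension $d$. If every non-zero vector of the dual lattice has length at least $R$, then every point of the space is within distance $d/R$ of $\Lambda$.}

\begin{lemma}\label{lem:round}
For every $\bx\in\Rb^D$ whose entries have an integer sum, there is a $\bmu\in\Zb^D$ with the same sum such that $\|\bmu-\bx\|_\infty\leq D^2/2$ and $\|A(\bmu-\bx)\|_\infty\leq\varepsilon/2$.
\end{lemma}
\begin{proof}
Give $H$ the Euclidean norm $(D^{-4}\|\be\|_2^2+\varepsilon^{-2}\|A\be\|_2^2)^{1/2}$, and let $\Lambda=H\cap\Zb^D$. After subtracting an integer vector from $\bx$, it suffices to show that every point of $H$ is within distance $\frac12$ of $\Lambda$. By transference, it is enough that every dual vector $\bv$ of norm at most $2D$ is zero.

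The inner product with such a $\bv$ is $\be\mapsto\langle\bd,\be\rangle+\langle\bl,A\be\rangle$, where $\bd=D^{-4}\bv$ and $\bl=\varepsilon^{-2}A\bv$. These vectors satisfy
$$
\|\bd\|_\infty\leq2/D,\qquad\|\bl\|_1\leq2\sqrt m\,D/\varepsilon=m^{\Oc(1)}e^{m^2}.
$$
The inner product is an integer on differences of unit vectors. So there is a real $\chi$ such that
$$
z_k\coloneqq\psi_\bl(k/N)+\delta_k+\chi\in\Zb\qquad(k\in[D]).
$$
We show that all $z_k$ are equal, which means that $\bv=0$.

We use the pigeonhole argument of \citet{bloch}. Let $r=m^2$ and $\ell=r^3$. As $J$ ranges over the subsets of $[\ell]$, the vector $(\sum_{j\in J}j^i)_{0\leq i<r}$ takes at most $(\ell^r+1)^r<2^\ell$ values. Subtracting two subsets with the same vector and shifting, we find $\omega_0=1$ and $\omega_1,\dots,\omega_{\ell-1}\in\{0,\pm1\}$ such that $\sum_j\omega_jQ(j)=0$ for all polynomials $Q$ of degree less than $r$. For positive integers $h$ and $k$ with $k+\ell h\leq D$, define the integer
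$$
U_h(k)=\sum_{j=0}^{\ell-1}\omega_jz_{k+jh}.
$$
Suppose that $\ell h\leq\rho(N+k)/8$. Expand $\psi$ around $k/N$ in the disc of radius $\rho(1+k/N)$. The weights $\omega_j$ annihilate $\chi$ and the Taylor polynomial of degree $r-1$, so
$$
|U_h(k)|\leq C\ell\|\bl\|_18^{-r}+2\ell/D<1.
$$
Hence $U_h(k)=0$. Since $N\geq m\ell P$, this applies to $h=1$ and all $k\leq D-\ell$. It also applies to $h=N^2$ and $D/4\leq k\leq D/2$.

Now fix $h=N^2$. For $k<D/4$, exchanging the two sums gives
$$
\sum_j\omega_jU_h(k+j)=\sum_j\omega_jU_1(k+jh)=0.
$$
As $\omega_0=1$, downward induction shows that $U_h(k)=0$ for \emph{all} $k\leq D/2$. By \eqref{eq:grid}, we can choose $k\leq PN$ with $|\psi(k/N)|\geq\frac34S$. All other indices occurring in $U_h(k)$ exceed $N^2$, so \eqref{eq:grid} and $U_h(k)=0$ give
$$
\tfrac34S\leq\ell PS/N+2\ell/D\leq\tfrac14S+2\ell/D.
$$
Thus $S\leq4\ell/D$. It follows that $|z_k-\chi|\leq(4\ell+2)/D<\frac12$ for all $k$, so these integers coincide.
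\end{proof}

\begin{proposition}\label{prop:lower3}
If $a$ has a Mellin zero, then $\vcdim_{\Gc_n}(\Fc_{a,1})\geq c\log n$ for all large $n$.
\end{proposition}
\begin{proof}
Take $\by$ and $\tau$ from Lemma~\ref{lem:flat}. Given $\bs$, take $\be$ from Lemma~\ref{lem:perturb} and apply Lemma~\ref{lem:round} to $D^2\by+\be$. The resulting integer vector $\bmu$ satisfies
$$
\mu_k\geq D^2/2-1\geq D,\qquad\sum_k\mu_k=D^2(N^4+N^3),\qquad\sigma_i\bigl((A\bmu)_i-D^2\tau\bigr)\geq\varepsilon/2.
$$
Let $G_\bs$ be the disjoint union, over $k\in[D]$, of a $(k-1)$-regular bipartite graph with $\mu_k$ vertices on each side. These graphs exist because $\mu_k\geq k$. Then $\xi_{\gamma_i}(G_\bs)=2(A\bmu)_i$, and all $G_\bs$ have the same order $m^{\Oc(1)}$. Lemma~\ref{lem:count}(b) applies with threshold $2D^2\tau$ and $m=\lfloor n^c\rfloor$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
A function with a Mellin zero overshoots, so the three conditions are exclusive and exhaustive. The bounds are Propositions~\ref{prop:upper12}, \ref{prop:lower2}, \ref{prop:upper3} and~\ref{prop:lower3}.
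\end{proof}

\section{Deeper GNNs}
Define $a_{[0]}=1$ and $a_{[t]}(x)=a(x\,a_{[t-1]}(x))$. If every component of $G$ is regular, then $h_v^{(t)}=a_{[t]}(k_v\gamma)$. Propositions~\ref{prop:lower2} and~\ref{prop:lower3} use only such graphs, so their lower bounds for $\Fc_{a_{[L]},1}$ also hold for $\Fc_{a,L}$.

\begin{proof}[Proof of Theorem~\ref{th:depth}]
Suppose that $a$ overshoots. By induction, each $a_{[t]}$ with $t\geq1$ is analytic on $\Rb$ and in $1/x$ at $+\infty$, and has the same values as $a$ at $0$ and $\infty$. The function $x\,a_{[L-1]}(x)$ takes all positive values on $(0,\infty)$. So $a_{[L]}$ is saturating and overshoots, and the VC dimension is infinite.

Suppose that $a$ does not overshoot. Then all features lie between two positive constants for all $\gamma>0$. The arguments $g_v^{(t)}(\gamma)=\gamma\sum_{u\in N[v]}h_u^{(t-1)}$ therefore satisfy $g_v^{(t)}(\gamma)\asymp k_v\gamma$. Let
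$$
f(\gamma)=\xi_\gamma(G),\qquad w(x)=\min(x^p,x^{-q}),\qquad W(\gamma)=\sum_vw(k_v\gamma).
$$

We first bound $f'$ from above. For each $t$ and $\delta>0$ there is an $\eta>0$, independent of $G$, $v$ and $\gamma$, such that $g_v^{(t)}$ is holomorphic on $\Delta(\gamma,\eta\gamma)$ and satisfies $|g_v^{(t)}(z)/g_v^{(t)}(\gamma)-1|\leq\delta$ there. This is clear for $t=1$. For the induction step, recall that $B$ is bounded on $\Omega$ and the features are bounded below. So a relative change $\delta'<\rho$ in $g_u^{(t)}$ causes a relative change $\Oc(\delta')$ in $h_u^{(t)}$, and this bound is preserved under sums of positive terms. Taking $t=L$ and $\delta=\rho/2$, we obtain from \eqref{eq:B} that $|f(z)-f(\gamma)|\leq CW(\gamma)$ on $\Delta(\gamma,\eta\gamma)$. Hence
\begin{equation}\label{eq:deep}
|zf'(z)|\leq CW(\gamma)\qquad\text{on }\Delta(\gamma,\eta\gamma/2).
\end{equation}

Next, there is a constant $K'>1$ such that, if $\gamma_1,\dots,\gamma_4$ have consecutive ratios at least $K'$, then Lemma~\ref{lem:four} applies to $x_i=g_v^{(L)}(\gamma_i)$ for every $v$. As before, each level set of $f$ is covered by three intervals $[\gamma,K'^2\gamma]$.

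For the particular choice $\gamma_i=K'^i\gamma$, we have $x_i\asymp k_v\gamma$ and
$$
|a(x_3)+a(x_4)-a(x_1)-a(x_2)|\geq c\,w(k_v\gamma).
$$
For small and large $k_v\gamma$ this follows from the leading terms of $a$ at $0$ and $\infty$, and in between from Lemma~\ref{lem:four} and compactness. The expression has the same sign for all $v$. Summing over $v$ shows that $\gamma|f'|\geq cW(\gamma)$ somewhere on $[\gamma,K'^4\gamma]$.

Now consider the functions $z\mapsto\gamma f'(\gamma z)/W(\gamma)$, for all $G$ and $\gamma$. Since $W$ varies by a bounded factor on $[\gamma,K'^4\gamma]$, they are uniformly bounded on a fixed connected complex neighborhood of $[1,K'^4]$, by \eqref{eq:deep}. Their maximum modulus on this interval is at least $c$. By the theorems of Montel and Hurwitz, they have a bounded number of zeros in the interval. All level sets of $f$ therefore have bounded size, and Lemma~\ref{lem:count}(a) applies.
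\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:standard}]
The three functions are non-negative and non-decreasing on $[0,\infty)$. By induction on the layers, $\xi_\gamma(G)$ is non-decreasing in $\gamma>0$. Two graphs therefore cannot receive both labelings $(0,1)$ and $(1,0)$.

Changing the sign of $\gamma$ replaces $a(x)$ by $a(-x)$. For SiLU and GELU this gives $-x\sig(-x)$ and $-x\Phi(-x)$, where $\Phi$ is the standard normal distribution function. For the sigmoid at depth two, it gives $a_{[2]}(x)=\sig(-x\sig(-x))$. In a narrow sector, the corresponding functions $B$ are asymptotic to $z^2e^{-z}$, $z^2e^{-z^2/2}/\sqrt{2\pi}$ and $\frac14z^2e^{-z}$, so all three have exponential tails. Each takes the same value at $0$ and $\infty$, that is, $M(0)=0$. The claims follow from Propositions~\ref{prop:upper3} and~\ref{prop:lower3}.
\end{proof}

\section{Conclusion}
We have determined when the lower bound of \citet{dg} for single-parameter GNNs extends to saturating activation functions. One overshoot, however small, makes the VC dimension infinite. The logarithmic rate of Theorem~\ref{th:dg} is reached exactly when there is a Mellin zero, and otherwise the rate is doubly logarithmic. Without an overshoot, the VC dimension is finite on the class of all graphs.

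Our results assume exact real arithmetic, and the margin in Proposition~\ref{prop:lower3} is exponentially small in a power of $n$. We leave open the precise rates at depth two and higher, and whether Theorem~\ref{th:depth} holds for exponential tails.

\begin{thebibliography}{99}
\bibitem[Amir et~al.(2023)]{amir} T.~Amir, S.~Gortler, I.~Avni, R.~Ravina, and N.~Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. In \emph{NeurIPS}, 2023.
\bibitem[Assouad(1983)]{assouad} P.~Assouad. Densit\'e et dimension. \emph{Annales de l'Institut Fourier}, 33:233--282, 1983.
\bibitem[Balcan and Sharma(2021)]{balcan} M.-F.~Balcan and D.~Sharma. Data driven semi-supervised learning. In \emph{NeurIPS}, 2021. arXiv:2103.10547.
\bibitem[Banaszczyk(1993)]{banaszczyk} W.~Banaszczyk. New bounds in some transference theorems in the geometry of numbers. \emph{Mathematische Annalen}, 296:625--635, 1993.
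\bibitem[Bloch and P\'olya(1932)]{bloch} A.~Bloch and G.~P\'olya. On the roots of certain algebraic equations. \emph{Proceedings of the London Mathematical Society}, 33:102--114, 1932.
\bibitem[Bravo et~al.(2024)]{bravo} C.~Bravo, A.~Kozachinskiy, and C.~Rojas. On dimensionality of feature vectors in MPNNs. In \emph{ICML}, 2024. arXiv:2402.03966.
\bibitem[Dani\"els and Geerts(2024)]{dg} N.~Dani\"els and F.~Geerts. A note on the VC dimension of 1-dimensional GNNs. arXiv:2410.07829, 2024.
\bibitem[Diamond and Ess\'en(1978)]{diamond} H.~G.~Diamond and M.~Ess\'en. Functions with non-negative convolutions. \emph{Journal of Mathematical Analysis and Applications}, 63, 1978.
\bibitem[D'Inverno et~al.(2024)]{dinverno} G.~A.~D'Inverno, M.~Bianchini, and F.~Scarselli. VC dimension of graph neural networks with Pfaffian activation functions. arXiv:2401.12362, 2024.
\bibitem[Du et~al.(2025)]{du} A.~Y.~Du, E.~Huang, and D.~Sharma. Tuning algorithmic and architectural hyperparameters in graph-based semi-supervised learning with provable guarantees. arXiv:2502.12937, 2025.
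\bibitem[Katkova and Vishnyakova(2001)]{katkova} O.~M.~Katkova and A.~M.~Vishnyakova. A continual analogue of a theorem by M.~Fekete and G.~P\'olya. Kharkov State University, 2001.
\bibitem[Morris et~al.(2019)]{morris19} C.~Morris, M.~Ritzert, M.~Fey, W.~L.~Hamilton, J.~E.~Lenssen, G.~Rattan, and M.~Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. In \emph{AAAI}, 2019.
\bibitem[Morris et~al.(2023)]{morris23} C.~Morris, F.~Geerts, J.~T\"onshoff, and M.~Grohe. WL meet VC. In \emph{ICML}, 2023. arXiv:2301.11039.
\bibitem[Scarselli et~al.(2018)]{scarselli} F.~Scarselli, A.~C.~Tsoi, and M.~Hagenbuchner. The Vapnik--Chervonenkis dimension of graph and recursive neural networks. \emph{Neural Networks}, 108:248--259, 2018.
\bibitem[Xu et~al.(2019)]{xu19} K.~Xu, W.~Hu, J.~Leskovec, and S.~Jegelka. How powerful are graph neural networks? In \emph{ICLR}, 2019.
\end{thebibliography}

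\end{document}
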